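# Exact Divergence Rates for Remote Estimation with Multi-packet Reception: Decoupled Systems with One Unstable Mode Each

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much multi-packet reception and Successive Interference Cancellation (SIC) can improve remote estimation near the stability boundary. We use the Rayleigh fading model of Pezzutto, Schenato and Dey, with finitely many power levels, reception threshold $\alpha$, and $N$ decoupled subsystems with one unstable mode each. Let $\varepsilon\downarrow0$ be the stability margin. For equally unstable subsystems with identical links, the optimal discounted or average cost has order $\varepsilon^{-N}$ under orthogonal scheduling, and also with SIC if $\alpha\ge1$. If $\alpha<1$, multi-packet reception lowers the order to $\varepsilon^{-1}\kappa^{\log^*(1/\varepsilon)}$. Here $\log^*$ is the iterated logarithm and $\kappa>1$ is an explicit channel constant, which SIC strictly decreases. In this case the gain of SIC is unbounded, but it grows more slowly than any fixed iterate of the logarithm. For two subsystems of which only one approaches its boundary we also find the exact order, and there SIC can gain an arbitrarily high power of $1/\varepsilon$. All these rates have matching upper and lower bounds up to constant factors.

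## 1 Introduction

When several unstable processes are monitored over one wireless channel, every transmission opportunity given to one sensor is paid for by the others. Orthogonal schemes serve one sensor per slot. Receivers with multi-packet reception can decode overlapping transmissions, and SIC improves on this by subtracting the signals already decoded. These receivers are more complex, so it is useful to know how large their benefit can be.

Packet losses produce a stability threshold for Kalman filtering [2]. For several processes scheduled on orthogonal channels, a necessary and sufficient stability condition is given in [3]. Power control under interference is studied in [4]. Pezzutto, Schenato and Dey [1] formulate optimal power allocation with and without SIC. They give sufficient stability conditions that depend on the receiver, describe the one-step-ahead policy for decoupled systems, and report that SIC halves the error for two pendulums. The recent work [5] optimizes randomized sampling over multi-packet channels for two binary Markov sources, whose errors are bounded.

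For an unstable plant the error is governed by the probability of a long run of missed packets, that is, by the tail of the age of information. The closest result we know is due to Srivastava, Sinha and Jagannathan [6]. For orthogonal scheduling with worst loss probability $q$, they place the optimal tail between $q^t$ and $Ct^Nq^t$, which identifies its exponent. Near the stability boundary this exponent cancels against the growth of the plant, and the cost is determined by the factor in front of $q^t$. To our knowledge, neither that factor nor the divergence rate of the optimal cost has been determined under multi-packet reception.

We answer this question for decoupled subsystems with one unstable mode each, as the stability margin $\varepsilon$ tends to zero. Our contributions are the following.

(i) For $N$ equally unstable subsystems with identical links, the optimal cost has order $\varepsilon^{-N}$ or $\varepsilon^{-1}\kappa^{\log^*(1/\varepsilon)}$. The second case occurs exactly when simultaneous transmissions are allowed and $\alpha<1$. Even with SIC, no policy attains the order $\varepsilon^{-1}$ of interference-free links.

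(ii) For two subsystems of which only one approaches its boundary, the order is $\varepsilon^{-1}$ or $\varepsilon^{-1}(\varepsilon\ln(1/\varepsilon))^{-\nu}$, with $\nu$ explicit. We construct networks in which $\nu$ is arbitrarily small with SIC and arbitrarily large without it.

(iii) In the setting of (i) with $N=2$, the one-step-ahead policy of [1] costs at least a constant times $\varepsilon^{-2}$. With multi-packet reception and $\alpha<1$, it can therefore be improved by a factor of almost $1/\varepsilon$.

Sec. 2 states the model and Sec. 3 defines $\kappa$. Secs. 4 and 5 give the optimal rates, Sec. 6 treats the one-step-ahead policy, and Sec. 7 evaluates the constants. Proofs are in the appendices.

## 2 Problem formulation

### 2.1 System model

For $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, consider
$$x_i(k+1)=A_ix_i(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k).$$
Initial states and white noises are independent and Gaussian, with positive definite covariances $P_i(0),Q_i,R_i$. We assume
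$$A_i=\operatorname{diag}(a_i,F_i),\qquad b_i:=a_i^2>1,$$
where $F_i$ is Schur stable or absent, and the first column of $C_i$ is nonzero. In suitable coordinates this includes the pendulums of [1].

Let $\Gamma(k)\subseteq\mathcal N$ be the set of sensors decoded in slot $k$. The prediction error covariance satisfies
$$P_i(k+1)=A_i\big(P_i(k)^{-1}+\mathbf 1_{\{i\in\Gamma(k)\}}C_i'R_i^{-1}C_i\big)^{-1}A_i'+Q_i .$$

### 2.2 Channel model

Sensor $i$ uses a power $u_i$ from a finite set $\mathcal P_i\subset[0,\infty)$ that contains $0$ and has maximum $\bar u_i>0$. It is *active* if $u_i>0$. Its received power is $X_i=s_ir_iu_i$, where $s_i>0$ is constant and the $r_i$ are unit-mean exponential variables, independent across sensors and slots. The noise power is $\sigma^2>0$.

### 2.3 Receiver model

Fix a threshold $\alpha>0$. We compare three schemes.

- The *simple receiver* decodes $i$ if $X_i>\alpha(\sigma^2+\sum_{j\ne i}X_j)$.
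- The *SIC receiver* applies this test in order of decreasing received power, removes each decoded signal from the interference, and stops at the first failure.
- *Orthogonal scheduling* allows at most one active sensor per slot.

For the same received powers, SIC decodes a superset of what the simple receiver decodes, and the event $\Gamma=\emptyset$ is the same for both.

Let $e_i$ be the action in which sensor $i$ transmits alone at full power. Its loss probability is
$$q_i=1-e^{-\alpha\sigma^2/(s_i\bar u_i)} .$$

### 2.4 Cost

A policy chooses $u(k)$ from past observations, possibly at random. Put $\mathcal C(k)=\sum_i\mathbb E[\operatorname{Tr}P_i(k)+\mu u_i(k)]$ with $\mu\ge0$, and define
$$J=(1-\beta)\sum_{k\ge0}\beta^k\mathcal C(k)\quad(0<\beta<1),\qquad J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathcal C(k)\quad(\beta=1).$$
Let $J^*$ be the infimum over all policies. For $\beta<1$ this is the problem of [1, Sec. 4], up to normalization and an index shift. In that case stationary functions of the covariance already attain the optimum, because costs are nonnegative and the action set is finite [7].

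The stability margin is
$$\varepsilon=1-\beta b_1q_1 .$$
We let $b_1$ increase to $b^*=1/(\beta q_1)$. All other data are fixed, except that in Secs. 4 and 6 all $b_i$ equal $b_1$. Constants $c,C>0$ may change between occurrences, and never depend on $\varepsilon$, time, or the policy. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\varepsilon>0$. Finally, $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

## 3 Channel characterization

For $D\subseteq\mathcal N$ let $z_u(D)=\mathbb P_u(\Gamma\cap D=\emptyset)$. We omit braces around single indices. The links are *identical* if $s_i$ and $\mathcal P_i$ do not depend on $i$, and then we write $q=q_i$.

**Lemma 1.**

(a) $\mathbb P_u(\Gamma=\emptyset)>0$, and $\mathbb P_u(\Gamma=\{i\})>0$ for every active $i$.

(b) $z_u(i)\ge q_i$, with equality exactly when $u=e_i$.

(c) For identical links, $z_u(\mathcal N)\ge q$ if scheduling is orthogonal or $\alpha\ge1$.

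(d) For identical links and $\alpha<1$, both receivers satisfy $z_{e_i+e_j}(\{i,j\})<q$ for $i\neq j$.

*Proof.* See Appendix A.

Suppose sensor $i$ is in a long run of losses. Sooner or later the other sensors must be served, and doing so makes the run more likely to continue. The next quantity measures this effect.

Set $\kappa_i(\emptyset)=1$. For $\emptyset\ne S\subseteq\mathcal N\setminus\{i\}$ define recursively
$$\kappa_i(S)=\min_{u:\ z_u(S\cup\{i\})<q_i}\ \frac{\mathbb E_u[\kappa_i(S\setminus\Gamma);\ i\notin\Gamma,\ \Gamma\cap S\ne\emptyset]}{q_i-z_u(S\cup\{i\})}. \tag{1}$$
Let $u_{i,S}$ be a minimizer and put $u_{i,\emptyset}=e_i$. This is a multiplicative dynamic program, of the kind familiar from risk-sensitive control [8].

We use (1) in two settings, in both of which the minimum is over a nonempty set:

- identical links, $\alpha<1$, either receiver, and any $i$, by Lemma 1(d);
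- $N=2$, $q_2<q_1$, any scheme, and $i=1$, since $e_2$ is admissible.

We call $\kappa=\kappa_i(\mathcal N\setminus\{i\})$ the *refresh factor*. In the first setting it does not depend on $i$. For two sensors, with $p_{00}(u)=\mathbb P_u(\Gamma=\emptyset)$ and $p_{01}(u)=\mathbb P_u(\Gamma=\{2\})$,
$$\kappa=\min_{u:\ p_{00}(u)<q_1}\frac{p_{01}(u)}{q_1-p_{00}(u)} . \tag{2}$$

**Lemma 2.** In both settings $\kappa_i(S)>1$ for $S\ne\emptyset$, and for all $u$ and $S$
$$\mathbb E_u[\kappa_i(S\setminus\Gamma);\ i\notin\Gamma]\ge q_i\kappa_i(S), \tag{3}$$
with equality at $u=u_{i,S}$. In the first setting, $\kappa^{\rm SIC}<\kappa^{\rm simple}$.

*Proof.* See Appendix A.

We now express the cost through runs of losses. Let $O_D(k,t)$ be the event that no sensor of $D$ is decoded in slots $k,\dots,k+t-1$. Let $\tau_i(k)\le k$ be the number of consecutive slots immediately before $k$ in which $i$ was not decoded.

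For a bounded sequence $f$ and $\beta<1$, put $\langle f\rangle=(1-\beta)\sum_k\beta^kf(k)$. For $\beta=1$, let $\langle f\rangle$ be the limit of the Cesàro means along a fixed free ultrafilter. In both cases this average is linear and positive, $\langle1\rangle=1$, and
$$\langle f(\cdot+t)\rangle\le\beta^{-t}\langle f\rangle\qquad\text{for }f\ge0. \tag{4}$$
Define
$$G_D(t)=\big\langle\mathbb P(O_D(\cdot,t))\big\rangle,\qquad \bar G_i(t)=\sup_k\mathbb P(O_i(k,t)),\qquad h_i(t)=q_i^{-t}G_i(t).$$
By Lemma 1(b), $h_i$ is nondecreasing, and $h_i(0)=1$.

**Lemma 3.** We have $c\,b_i^{\tau_i(k)}\le\operatorname{Tr}P_i(k)\le C\,b_i^{\tau_i(k)}$. Consequently
$$J\ge c\,\Phi,\qquad \Phi:=\sum_i\sum_{t\ge0}(\beta b_i)^tG_i(t),$$
and subsystem $i$ contributes at most $C\sum_t(\beta b_i)^t\bar G_i(t)$ to $J$.

*Proof.* See Appendix A.

Thus $J^*=\infty$ if $\varepsilon\le0$, and $J^*\ge c/\varepsilon$ otherwise. A subsystem with margin $\varepsilon$ and a private link attains the order $1/\varepsilon$. The next inequality describes the additional price of sharing the channel.

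**Lemma 4.** In the two settings above, let $K=\max_S\kappa_i(S)-1$. Every policy satisfies, for all $t,\ell\ge0$,
$$\kappa\,h_i(t)\le h_i(t+\ell)+K\,q_i^{-(t+\ell)}\beta^{-t}\sum_{j\ne i}G_{\{i,j\}}(\ell). \tag{5}$$

*Proof.* See Appendix A.

In words, $h_i$ must grow by the factor $\kappa$ over the next $\ell$ slots, unless the policy lets some other sensor go unheard for all of them.

## 4 Optimal power allocation: equally unstable subsystems

**Theorem 5.** Assume identical links and $b_1=\dots=b_N$, and let $\beta\in(0,1]$. Define

(a) $\varphi(t)=t^{N-1}$, if scheduling is orthogonal or $\alpha\ge1$;

(b) $\varphi(t)=\kappa^{\log^*t}$, for the simple or SIC receiver with $\alpha<1$.

Every policy satisfies $\max_iG_i(t)\ge c\,\varphi(t)q^t$ for all $t\ge1$. One policy, depending only on the channel and the scheme, satisfies $\max_i\bar G_i(t)\le C\varphi(t)q^t$ for all $t\ge1$. Consequently
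$$J^*\asymp\varepsilon^{-N}\ \text{ in case (a)},\qquad J^*\asymp\frac{\kappa^{\log^*(1/\varepsilon)}}{\varepsilon}\ \text{ in case (b)}.$$

*Proof.* See Appendix B.

Together with Lemma 2, this gives for $\alpha<1$
$$\frac{J^*_{\rm simple}}{J^*_{\rm SIC}}\asymp\Big(\frac{\kappa^{\rm simple}}{\kappa^{\rm SIC}}\Big)^{\log^*(1/\varepsilon)}\longrightarrow\infty .$$
The simple receiver already obtains the whole polynomial improvement over orthogonal scheduling. For $\alpha\ge1$, SIC still decodes several packets at once, yet it improves on orthogonal scheduling by at most a constant factor.

The policy in case (b) is the following.

**Token policy.** A token circulates among the sensors in cyclic order, and moves on as soon as its holder is decoded. Each *tenure* of a holder $i$ runs through stages $n=1,2,\dots$, and stage $n$ has two phases.

1. *Refresh.* Set $S=\mathcal N\setminus\{i\}$. In each slot apply $u_{i,S}$ and remove the decoded sensors from $S$, until $S=\emptyset$.
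2. *Solo phase.* Apply $e_i$ for $L_n$ slots, where $L_0=0$ and $L_n=L_{n-1}+\lceil q^{-L_{n-1}/2}\rceil$.

Intuitively, a run of $t$ losses is exponentially rare, so once it has occurred the other sensors can be kept waiting for a time exponential in $t$. A run of length $1/\varepsilon$ then contains about $\log^*(1/\varepsilon)$ refreshes, each costing a factor $\kappa$. The lower bound shows that no policy avoids this price.

## 5 Optimal power allocation: two different subsystems

We now let only the first subsystem approach its boundary. The links and the threshold are arbitrary.

**Theorem 6.** Let $N=2$ and $\beta\in(0,1]$, and fix $b_2$ with $\beta b_2q_2<1$. For each of the three schemes the following holds.

(a) If $b_2\le b^*$, then $J^*\asymp1/\varepsilon$.

(b) If $b_2>b^*$, then $q_2<q_1$ and, with $\kappa$ given by (2),
$$J^*\asymp\frac1\varepsilon\Big(\frac{1}{\varepsilon\ln(1/\varepsilon)}\Big)^{\nu},\qquad \nu=\frac{\ln\kappa}{\ln\eta},\qquad\eta=\frac{\ln b_2}{\ln(b_2/b^*)} .$$

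*Proof.* See Appendix C.

In case (b), subsystem 2 is the more unstable one but has the better link. During a run of losses of sensor 1 it needs refreshes at times that grow geometrically with ratio $\eta$. The refresh factor therefore enters the exponent.

**Corollary 7.** For every $\alpha\in(0,1)$, $\beta\in(0,1]$ and $M>0$, there is a two-sensor network as in Theorem 6(b), with on/off powers, such that for all small $\varepsilon$
$$J^*_{\rm SIC}\le\varepsilon^{-1-1/M},\qquad J^*_{\rm simple}\ge\varepsilon^{-M}.$$

*Proof.* See Appendix C.

In Theorems 5 and 6 the cost becomes infinite at the same point for all three schemes. The receiver affects only how fast it diverges.

## 6 The one-step-ahead policy

A one-step-ahead policy minimizes, in every slot, the conditional mean of $\sum_i(\operatorname{Tr}P_i(k+1)+\mu u_i)$. Its threshold form is studied in [1, Sec. 6]. It never interrupts a long run of losses to refresh a much younger estimate, which has the following consequence.

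**Proposition 8.** In the setting of Theorem 5 with $N=2$, every one-step-ahead policy has $J\ge c\,\varepsilon^{-2}$, for each of the three schemes.

*Proof.* See Appendix D.

So even with SIC this policy does not improve on the order of optimal orthogonal scheduling. In case (b) it exceeds $J^*$ by a factor of at least $c\,\varepsilon^{-1}\kappa^{-\log^*(1/\varepsilon)}$.

## 7 Numerical examples

We evaluate (2) with the two-sensor formulas of [1, Sec. 3]. Take $\alpha=0.75$, $\sigma^2=0.1$, $\mathcal P_i=\{0,1\}$, $s_1=1$ and $\beta=1$. Then $q_1\approx0.0723$, and the boundary is $|a_1|\approx3.72$.

*Identical links.* With $s_2=1$, simultaneous transmission gives $p_{00}\approx0.0181$. The probability $p_{01}$ is about $0.452$ without SIC and $0.0652$ with SIC. Hence $\kappa^{\rm simple}\approx8.3$ and $\kappa^{\rm SIC}\approx1.20$.

*Different links.* With $s_2=2$ and $a_2=5$, Theorem 6(b) applies with $\eta\approx5.44$.

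| Scheme | $\kappa$ | Exponent $1+\nu$ |
|---|---|---|
| Orthogonal | 27.2 | 2.95 |
| Simple receiver | 9.88 | 2.35 |
| SIC | 1.09 | 1.05 |

These figures describe the limit $\varepsilon\downarrow0$. We have not optimized the multiplicative constants, so they do not predict the cost at a given margin.

## 8 Conclusions

For the decoupled systems considered here, the effect of the receiver on the divergence rate is captured by one constant, the refresh factor. With equally unstable subsystems, identical links and $\alpha<1$, it is paid about $\log^*(1/\varepsilon)$ times. When the critical subsystem shares the channel with one that is more unstable, it is paid on the order of $\log(1/\varepsilon)$ times, and SIC can gain any power of $1/\varepsilon$. Coupled systems, and more than two unequal subsystems, remain open.

## Appendix A. Proofs of Sec. 3

**Proof of Lemma 1.** Decoding $i$ always requires $X_i>\alpha\sigma^2$.

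(a) With positive probability all received powers are below $\alpha\sigma^2$. Also with positive probability, all but $X_i$ are below $\alpha\sigma^2$ and $X_i$ is large enough to be decoded.

(b) We have $\mathbb P(X_i>\alpha\sigma^2)\le1-q_i$, with equality only at full power. Suppose $i$ and another sensor are active. With positive probability all active received powers lie in $(\alpha\sigma^2,\alpha(1+\alpha)\sigma^2)$. Then nothing is decoded although $X_i>\alpha\sigma^2$, so $z_u(i)>q_i$.

(c) The orthogonal case is immediate. For $\alpha\ge1$ put $I_i=\sum_{j\ne i}X_j$. By memorylessness,
$$\mathbb P(\Gamma\ne\emptyset)\le\sum_{i\text{ active}}e^{-\alpha\sigma^2/(s_iu_i)}\,\mathbb P(X_i>\alpha I_i)\le1-q,$$
because the events $\{X_i>\alpha I_i\}$ are disjoint.

(d) Write $1-q=e^{-x}$. By [1, Sec. 3], the simple receiver decodes a given one of the two sensors with probability $e^{-x}/(1+\alpha)$, and both with probability $\frac{1-\alpha}{1+\alpha}e^{-2x/(1-\alpha)}$. Therefore
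$$q-z_{e_i+e_j}(\{i,j\})=\frac{1-\alpha}{1+\alpha}\Big(e^{-x}-e^{-2x/(1-\alpha)}\Big)>0.\qquad\square$$

**Proof of Lemma 2.** Write $z=z_u(S\cup\{i\})$. An action admissible in (1) differs from $e_i$. By induction on $|S|$ and Lemma 1(b), the numerator in (1) is at least $z_u(i)-z>q_i-z$. Hence $\kappa_i(S)>1$.

For $S=\emptyset$, (3) is Lemma 1(b). For $S\ne\emptyset$, its left side is $z\kappa_i(S)$ plus the numerator in (1). So (3) is immediate if $z\ge q_i$. If $z<q_i$ it follows from (1), with equality at a minimizer.

To compare the receivers, let $f=\kappa_i^{\rm simple}$ and $g(S)=\max_{S'\subseteq S}\kappa_i^{\rm SIC}(S')$, so that $f(\emptyset)=g(\emptyset)=1$. We show by induction that $g(S)<f(S)$ for $S\ne\emptyset$.

Let $u$ attain $f(S)$, and let $\Gamma\subseteq\Gamma'$ be the sets decoded without and with SIC from the same received powers. Let $z<q$ refer to the simple receiver. Applying (3) for SIC to a set attaining $g(S)$ gives
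$$q\,g(S)\le\mathbb E[g(S\setminus\Gamma);\,i\notin\Gamma']\le z\,g(S)+\mathbb E[g(S\setminus\Gamma);\,i\notin\Gamma',\ \Gamma\cap S\ne\emptyset].$$
By induction the last expectation is at most
$$\mathbb E[f(S\setminus\Gamma);\,i\notin\Gamma,\ \Gamma\cap S\ne\emptyset]=(q-z)f(S).$$
It remains to see that this bound is strict. Since $z<q$, some $j\in S$ is active.

- If $|S|\ge2$, the induction hypothesis is strict on the event $\Gamma=\{j\}$, which has positive probability.
- If $S=\{j\}$, then $i$ is active too, since otherwise $z=z_u(j)\ge q$. With positive probability the remaining powers are very small, $X_i$ is large, and $X_j$ is much larger still. Then $\Gamma=\{j\}$ but $i\in\Gamma'$.

Thus $(q-z)g(S)<(q-z)f(S)$. $\square$

**Proof of Lemma 3.** Fix an arrival sequence. The stable component of $x_i$ has bounded covariance even without measurements. Since the first column of $C_i$ is nonzero, one measurement gives a linear estimate of the unstable component with bounded error variance. By optimality of the Kalman filter, $P_i\le CI$ in the slot after any reception. Also $P_i\ge cI$ at all times.

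Hence $cI\le P_i(k-\tau_i(k))\le CI$. Applying $\tau_i(k)$ open-loop steps gives the first claim. The constants are uniform because $b_i$ stays in a compact subset of $(1,\infty)$.

For the same reason $b_i^{\tau}$ is comparable to $\sum_{t\le\tau}b_i^t$. So $\mathbb E\operatorname{Tr}P_i(k)$ is comparable to
$$\sum_{t=0}^kb_i^t\,\mathbb P(O_i(k-t,t)).$$
Averaging over $k$ gives both bounds on $J$, as the power cost is nonnegative and bounded. For the lower bound with $\beta=1$, first keep finitely many values of $t$ and then let their number grow. $\square$

**Proof of Lemma 4.** Fix $k$. For $m\ge t$, let $S_m$ be the set of sensors $j\ne i$ not decoded in slots $k+t,\dots,k+m-1$. By (3),
$$Z_m=q_i^{-m}\,\mathbf 1_{O_i(k,m)}\,\kappa_i(S_m)$$
is a submartingale. Its initial mean is $\mathbb EZ_t=\kappa q_i^{-t}\mathbb P(O_i(k,t))$. Since $\kappa_i(S)\le1+K|S|$,
$$\mathbb EZ_{t+\ell}\le q_i^{-(t+\ell)}\Big(\mathbb P(O_i(k,t+\ell))+K\sum_{j\ne i}\mathbb P(O_{\{i,j\}}(k+t,\ell))\Big).$$
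Average over $k$ and use (4). $\square$

## Appendix B. Proofs of Sec. 4

**Lemma 9.** Let $\omega>1$, $x_0=0$ and $x_{n+1}=x_n+\lceil\omega^{x_n}\rceil$. Then $\#\{n:x_n\le t\}=\log^*t+O(1)$ for $t\ge1$.

*Proof.* Put $\zeta=\log_2\omega$. For large $n$ we have $2^{\zeta x_n}\le x_{n+1}\le2^{2\zeta x_n}$. So $y_n=\zeta x_n/2$ eventually satisfies $y_{n+1}\ge2^{y_n}$, and $y_n'=3\zeta x_n$ eventually satisfies $y'_{n+1}\le2^{y'_n}$. A constant factor changes $\log^*$ by $O(1)$. Hence $\log^*x_n=n+O(1)$. $\square$

**Proof of Theorem 5.** Put $h_D(t)=q^{-t}G_D(t)$ and $h=\sum_ih_i$, and let $\Delta$ denote the forward difference in $t$. Conditioning on the past and the current action gives
$$\Delta h_D(t)=q^{-t}\Big\langle\mathbb E\Big[\mathbf 1_{O_D(\cdot,t)}\Big(\frac{z_{u(\cdot+t)}(D)}{q}-1\Big)\Big]\Big\rangle. \tag{6}$$

*Case (a), lower bound.* By Lemma 1(c), $z_u(D)\ge z_u(\mathcal N)\ge q$ for every $D$. So all integrands in (6) are nonnegative, and $h_{\mathcal N}\ge1$.

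Let $|D|\ge2$. If some $i\in D$ is active, then
$$z_u(D\setminus\{i\})\ge z_u(\mathcal N)+\mathbb P_u(\Gamma=\{i\})>q.$$
If none is active, then $z_u(D\setminus\{i\})=1$. As there are finitely many actions, some $\delta>0$ satisfies $\sum_{i\in D}(z_u(D\setminus\{i\})/q-1)\ge\delta$ for all $u$ and all such $D$. Since $O_D\subseteq O_{D\setminus\{i\}}$, (6) gives
$$\sum_{i\in D}\Delta h_{D\setminus\{i\}}(t)\ge\delta\,h_D(t).$$
Set $H_d=\sum_{|D|=d}h_D$. Summing over $D$ yields $N\Delta H_{d-1}\ge\delta H_d$. Starting from $H_N\ge1$, induction gives $h(t)=H_1(t)\ge(\delta/N)^{N-1}\binom t{N-1}$. As also $h\ge1$, we obtain $h(t)\ge c\,t^{N-1}$.

*Case (a), upper bound.* This is the argument of [6]. Serve the sensors cyclically, each alone at full power until it is decoded. Slots succeed independently with probability $1-q$, and $O_i(k,t)$ allows at most $N-1$ successes in $t$ slots. Hence $\bar G_i(t)\le Ct^{N-1}q^t$.

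*Case (b), lower bound.* No action equals both $e_i$ and $e_j$. By Lemma 1(b) and finiteness, there is $\delta>0$ with $z_u(i)+z_u(j)\ge(2+\delta)q$ for all $u$ and $i\ne j$. For single sensors the integrand in (6) is nonnegative, so $\Delta h_i+\Delta h_j\ge\delta h_{\{i,j\}}$. Therefore
$$\sum_{\ell<L}h_{\{i,j\}}(\ell)\le h(L)/\delta .$$
Sum (5) over $i$, average over $\ell=0,\dots,L-1$, and use that $h$ is nondecreasing. This gives
$$\kappa\,h(t)\le h(t+L)\Big(1+\frac{KN^2}{\delta L\,(\beta q)^t}\Big).$$
Take $t_0=0$ and $t_{n+1}=t_n+\lceil(2/(\beta q))^{t_n}\rceil$. Since $t_n\ge n$,
$$\kappa\,h(t_n)\le(1+C2^{-n})\,h(t_{n+1}).$$
The product of the factors $1+C2^{-n}$ converges, so $h(t_n)\ge c\kappa^n$. Monotonicity and Lemma 9 give $h(t)\ge c\kappa^{\log^*t}$.

*Case (b), upper bound.* Use the token policy. Its state consists of the holder, the stage, the set $S$, and the time spent in the solo phase. This state is a Markov chain. Fix a sensor $j$ and a slot $k$.

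*Step 1: $j$ holds the token in slot $k$.* Give each state the weight $V=\kappa_j(S)\in[1,K+1]$. Let $R(t)$ count the refreshes that start in slots $k+1,\dots,k+t$. The policy attains equality in (3), and the start of a refresh raises $V$ from $1$ to $\kappa$. Hence
$$q^{-t}\,\mathbf 1_{O_j(k,t)}\,V(k+t)\,\kappa^{-R(t)} \tag{7}$$
is a martingale in $t$.

On $O_j(k,t)$ the tenure has not ended. Consecutive refresh starts are then separated by complete solo phases of distinct stages. By Lemma 9,
$$R(t)\le1+\#\{n\ge1:L_n\le t\}\le\log^*t+C.$$
Taking means in (7), the conditional probability of $O_j(k,t)$ is at most $C\varphi(t)q^t$.

*Step 2: another sensor holds the token.* Let the state in slot $k$ be $\xi$, with stage $n$. Let $\pi_t(\xi)$ be the conditional probability that $O_j(k,t)$ occurs and $j$ holds the token in none of the slots $k,\dots,k+t$. We claim that
$$W(\xi):=\sum_{t\ge0}q^{-t}\pi_t(\xi)\le CL_n . \tag{8}$$

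Call a maximal run of slots with the same holder, stage and set $S$ a *spell*. Let $Y\ge1$ be the remaining length of the current spell, and put $m(\xi)=\sum_{t\ge0}q^{-t}\mathbb P(Y>t)\ge1$.

- In a solo spell of stage $n$, we have $m(\xi)\le L_n$.
- In a refresh spell, $m(\xi)\le1/(1-\theta)$, where $\theta=\max_{i,\,S\ne\emptyset}z_{u_{i,S}}(S\cup\{i\})/q<1$.

Also $\mathbb Eq^{-Y}\le m(\xi)/q$. The Markov property at the end of the spell gives
$$W(\xi)\le m(\xi)\Big(1+q^{-1}\max_{\xi'}W(\xi')\Big). \tag{9}$$
Here $\xi'$ ranges over the states in which the next spell can start with $j$ neither decoded nor made holder. An empty maximum is $0$.

While $j$ is undecoded, no refresh started after slot $k$ can be completed. So before $j$ is decoded or becomes holder there is at most one solo spell, namely that of the current stage. There are at most $N$ refreshes: the current one, and one more for each holder other than $j$. Each has at most $N-1$ spells. Iterating (9) at most $N(N-1)+1$ times proves (8).

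Now split according to the first slot $k+d$ in which $j$ holds the token, and apply Step 1:
$$\mathbb P(O_j(k,t)\mid\xi)\le\pi_t(\xi)+\sum_{d=1}^t\pi_{d-1}(\xi)\,C\varphi(t)q^{t-d}\le CL_n\varphi(t)q^t .$$

*Step 3: averaging over the stage.* A tenure reaches stage $n$ with probability at most $q^{L_{n-1}}$. A stage has at most $N$ spells, each of mean length at most $1/(1-q)$. So the mean number of slots that a tenure spends in stage $n$ is at most $Nq^{L_{n-1}}/(1-q)$.

Sum over the holder and the starting slot of the current tenure, bounding the probability of each start by $1$. The stage in slot $k$ is then $n$ with probability at most $N^2q^{L_{n-1}}/(1-q)$. Finally,
$$\sum_{n\ge1}L_nq^{L_{n-1}}\le\sum_{n\ge1}\big(L_{n-1}+1+q^{-L_{n-1}/2}\big)q^{L_{n-1}}<\infty,$$
because the $L_n$ are strictly increasing integers. Steps 1 and 2 now give $\bar G_j(t)\le C\varphi(t)q^t$.

*The cost.* By Lemma 3,
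$$c\sum_{t\ge1}(1-\varepsilon)^t\varphi(t)\le J^*\le C+C\sum_{t\ge1}(1-\varepsilon)^t\varphi(t).$$
In case (a) the sum has order $\varepsilon^{-N}$. In case (b) the terms with $t\ge1/\varepsilon$ contribute at least $c\varphi(1/\varepsilon)/\varepsilon$. Conversely, for $\varepsilon\le1/4$ and $t\le\varepsilon^{-2}$ we have $\varphi(t)\le\kappa\varphi(1/\varepsilon)$. The terms with $t>\varepsilon^{-2}$ sum to $o(1)$, since $\varphi(t)\le Ct$. $\square$

## Appendix C. Proofs of Sec. 5

**Proof of Theorem 6.** The lower bound in (a) follows from Lemma 3 and $h_1\ge1$. Put $\varrho=\beta b_2q_1=b_2/b^*$. If $\varrho\ge1$, then $\beta b_2q_2<1$ forces $q_2<q_1$. In case (b) we have
$$\varrho>1,\qquad\eta>1,\qquad b_2=\varrho^\eta,\qquad b^*=\varrho^{\eta-1}.$$

*Lower bound in (b).* Consider a policy with $\Phi<\infty$, and note that $\Phi\ge2$. By the definition of $\Phi$,
$$G_{\{1,2\}}(\ell)\le G_2(\ell)\le\Phi\,(\beta b_2)^{-\ell}.$$
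Here $K=\kappa-1$, so (5) gives, for $t'\ge t$,
$$\kappa\,h_1(t)\le h_1(t')+(\kappa-1)\,\Phi\,\varrho^{\eta t-t'} .$$
Take $t_0=0$ and $t_{n+1}=\lceil\eta t_n+\log_\varrho(2\Phi)\rceil$. Then
$$h_1(t_{n+1})-\tfrac12\ge\kappa\big(h_1(t_n)-\tfrac12\big),$$
and so $h_1(t_n)\ge\kappa^n/2$. Moreover $t_n\le C\eta^n\ln(2\Phi)$ and $\kappa=\eta^\nu$. By monotonicity, $h_1(t)\ge c\,(t/\ln(2\Phi))^\nu$ for all $t$. Hence
$$\Phi\ge\sum_t(1-\varepsilon)^th_1(t)\ge c\,\varepsilon^{-1}\big(\varepsilon\ln(2\Phi)\big)^{-\nu}.$$
If $\Phi\ge\varepsilon^{-1-\nu}$, the claimed bound already holds. Otherwise $\ln(2\Phi)\le C\ln(1/\varepsilon)$, and it follows from the last display.

*Upper bound for $b_2<b^*$.* Repeat the following cycle: apply $e_1$ until sensor 1 is decoded, then apply $e_2$ for $L$ slots. Then $\bar G_1(t)\le q_1^{t-L}$, so subsystem 1 contributes at most $C/\varepsilon$ for fixed $L$.

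Choose $B>\max\{1,\beta b_2\}$ with $Bq_1<1$ and $Bq_2<1$. Let $Y$ be the geometric duration of the first part of a cycle, so that $\mathbb EB^Y<\infty$. Fix $L$ so large that
$$\mathbb E[B^{Y+L};\ \text{sensor 2 is not decoded in the cycle}]=(Bq_2)^L\,\mathbb EB^Y<1 .$$
Cycles are independent, and the remainder of the current cycle is stochastically at most $Y+L$. Summing a geometric series over unsuccessful cycles, the waiting time $T_k$ from slot $k$ to the next reception of sensor 2 satisfies $\sup_k\mathbb EB^{T_k}<\infty$. Thus $\bar G_2(t)\le CB^{-t}$, and subsystem 2 contributes $O(1)$.

*A policy for $b_2\ge b^*$.* Let $u^\circ$ attain (2). The policy runs in stages $n=0,1,\dots$, with integer parameters $L_n\ge1$ and $M_n\ge0$.

- A stage lasts until sensor 2 is decoded.
- Stage $n$ applies $e_1$ in its first $L_n$ slots, $u^\circ$ in the next $M_n$ slots, and $e_2$ afterwards. If sensor 1 is decoded, it switches to $e_2$ at once.
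- The next stage is $0$ if sensor 1 was decoded during the stage, and $n+1$ otherwise.

We first bound the runs of losses of sensor 1. Put
$$\kappa_0=\frac{1-q_2}{q_1-q_2}\ge\kappa,\qquad\theta=\frac{p_{00}(u^\circ)}{q_1}<1,\qquad V_m=\kappa+\theta^m(\kappa_0-\kappa).$$
These numbers satisfy
$$q_1V_m=p_{01}(u^\circ)+p_{00}(u^\circ)V_{m-1}\quad(m\ge1),\qquad q_1V_0=(1-q_2)+q_2V_0 .$$
Assign weight $1$ to the $e_1$ phase, weight $V_m$ when $m$ uses of $u^\circ$ remain in the second phase, and weight $V_0=\kappa_0$ to the final $e_2$ phase. The identities above give the martingale (7), with one change: the refresh that starts after the $e_1$ phase of stage $n$ multiplies the weight by $V_{M_n}$ instead of $\kappa$. Therefore
$$\bar G_1(t)\le\kappa_0\,q_1^t\,\sup\prod V_{M_n}. \tag{10}$$
The product is over the refreshes starting in slots $k+1,\dots,k+t$, and the supremum is over $k$ and over histories in $O_1(k,t)$. Those refreshes belong to distinct stages, and consecutive ones are separated by a complete $e_1$ phase.

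Next consider sensor 2, for which $\tau_2=0$ at the start of every stage. Let $Y_n$ be the length of stage $n$. Suppose $Y_n>t$ and exactly $d$ of the first $t$ slots precede the final $e_2$ phase. Then the first $d-1$ slots decoded nothing, and the last $t-d$ were failures of $e_2$. Hence
$$\mathbb P(Y_n>t)\le\sum_{d=0}^{\min\{t,\,L_n+M_n\}}q_1^{d-1}q_2^{t-d}.$$
Since $\beta b_2q_2<1$, the mean cost of subsystem 2 during the stage, discounted to its start, is at most
$$C\sum_{t\ge0}(\beta b_2)^t\,\mathbb P(Y_n>t)\le C\sum_{d=0}^{L_n+M_n}\varrho^d. \tag{11}$$

We also use the following observation. Suppose time is divided into consecutive blocks, and each block has conditional mean cost at most $x$, discounted to its start. Then the contribution to $J$ is at most $x$ for every $\beta\in(0,1]$, because at most one block starts in each slot.

*Upper bound for $b_2=b^*$.* Take $M_n=0$ and $L_n=L=\lceil2\varepsilon^{-1}\ln\kappa_0\rceil$. As $\varrho=1$, (11) shows that subsystem 2 contributes at most $C/\varepsilon$. By (10),
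$$\bar G_1(t)\le\kappa_0^{2+t/L}q_1^t\le Ce^{\varepsilon t/2}q_1^t,$$
so subsystem 1 also contributes at most $C/\varepsilon$.

*Upper bound for $b_2>b^*$.* Set
$$\Lambda=\frac{\ln(1/\varepsilon)}{\ln b^*},\qquad t_n=\lfloor\Lambda(\eta^n-1)\rfloor+\Big\lceil\frac2{\eta-1}\Big\rceil n,\qquad L_n=t_{n+1}-t_n,\qquad M_n=n.$$
Direct substitution gives
$$L_n\ge\Lambda(\eta-1)\eta^n,\qquad t_{n+1}-\eta t_n\le\Lambda(\eta-1)+C-2n. \tag{12}$$

Take as blocks the periods between successive starts of stage $0$. A block reaches stage $n$ with probability at most $q_1^{t_n}$, and only after at least $t_n$ slots. By (11), (12) and $\beta q_1=\varrho^{1-\eta}$, subsystem 2 contributes at most
$$C\sum_n(\beta q_1)^{t_n}\varrho^{L_n+n}=C\sum_n\varrho^{\,t_{n+1}-\eta t_n+n}\le C\varrho^{\Lambda(\eta-1)}=\frac C\varepsilon .$$

The product in (10) has at most $1+\#\{n:L_n\le t\}\le C+\log_\eta(1+t/\Lambda)$ factors, and $\prod_{n\ge0}(V_n/\kappa)<\infty$. Hence $\bar G_1(t)\le C(1+t/\Lambda)^\nu q_1^t$. Since $\varepsilon\Lambda\to0$, subsystem 1 contributes at most
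$$C\sum_t(1-\varepsilon)^t(1+t/\Lambda)^\nu\le C\varepsilon^{-1}(\varepsilon\Lambda)^{-\nu}.$$
This dominates the contribution of subsystem 2 and matches the lower bound. $\square$

**Proof of Corollary 7.** Take $\mathcal P_i=\{0,1\}$, $s_1=1$, $s_2=2$ and $b_2=\frac32b^*$, and consider small $\sigma^2$. As $\sigma^2\to0$ we have $\beta b_2q_2=\frac32q_2/q_1\to\frac34$, so Theorem 6(b) applies. Moreover $\ln\eta\sim\ln\ln(1/q_1)$.

With both sensors active, $\Gamma=\emptyset$ forces $X_1,X_2\le\alpha\sigma^2/(1-\alpha)$. So $p_{00}=O(q_1^2)$. With SIC, $\Gamma=\{2\}$ forces $X_1\le\alpha\sigma^2$, so $p_{01}\le q_1$. By (2), $\kappa^{\rm SIC}\to1$ and $\nu^{\rm SIC}\to0$.

For the simple receiver the admissible actions are $e_2$ and $e_1+e_2$. Their probabilities $p_{01}$ tend to $1$ and to $\mathbb P(X_1\le\alpha X_2)>0$, respectively. Thus $\kappa^{\rm simple}\ge c/q_1$ with $c$ independent of $\sigma^2$, and $\nu^{\rm simple}\to\infty$.

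Fix $\sigma^2$ such that $\nu^{\rm SIC}<1/M$ and $\nu^{\rm simple}>M$, and apply Theorem 6(b). $\square$

## Appendix D. Proofs of Sec. 6

**Proof of Proposition 8.** Write $b=b_1=b_2$. Let $\psi_i\ge0$ be the decrease of $\operatorname{Tr}P_i(k+1)$ caused by decoding $i$ in slot $k$. The policy maximizes
$$\sum_i\big(\psi_i(1-z_u(i))-\mu u_i\big).$$
By Lemma 3, $c\,b^{\tau_i}-C\le\psi_i\le Cb^{\tau_i}$. By Lemma 1(b), there is $\delta>0$ with $z_u(i)\ge q+\delta$ for all $u\ne e_i$. So $e_i$ is the unique maximizer whenever $\delta\psi_i>\psi_j+\mu\bar u_i$, where $j$ is the other sensor.

It follows that there is an integer $d$, independent of $\varepsilon$, such that:

- if $\tau_i\ge\tau_j+d$, the policy chooses $e_i$;
- if $\max_i\tau_i\ge d$, it activates at least one sensor.

Start from any slot $k$ and any state. By Lemma 1(a), with probability at least $c$, the next $d$ slots decode nothing and the following slot decodes exactly one sensor, say $j$. In slot $k'=k+d+1$ we then have $\tau_j=0$ and $\tau_i>d$. The policy applies $e_i$ until $i$ is decoded, because the difference $\tau_i-\tau_j$ does not change before then.

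That reception occurs in the $m$-th slot with probability $q^{m-1}(1-q)$. Afterwards $j$ is missed in each slot with conditional probability at least $q$. Summing over $m=1,\dots,t$ gives
$$\mathbb P(O_1(k',t))+\mathbb P(O_2(k',t))\ge c\,t\,q^t .$$
By (4), $G_1(t)+G_2(t)\ge c\,t\,q^t$. Lemma 3 yields $J\ge c\sum_tt(1-\varepsilon)^t\ge c\,\varepsilon^{-2}$. $\square$
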